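# Convergence of Online Split-Complex Gradient Training for General Activations and Almost All Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online split-complex gradient algorithm for complex-valued neural networks. For the two-layered network we show that weight convergence needs neither a finite stationary set nor a Łojasiewicz inequality. For arbitrary inputs, and for all target vectors outside a set whose codimension-one Hausdorff measure is zero, every bounded weight sequence converges to a stationary point. This holds for every piecewise smooth Lipschitz activation with arbitrary vanishing, nonsummable learning rates. It also holds for every bounded activation with two bounded derivatives if the rates have summable cubes. For split-ReLU, the weights converge for every training set and every initial value. For networks of any depth and almost all targets, the outputs converge along bounded runs. Examples show that the exceptions in these statements are real.

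## 1. Introduction

A neural network is usually trained online, with its weights corrected after each example. When the signals are complex, a common design applies one real activation $f$ to the real and imaginary parts of each net input. The resulting method is the online split-complex gradient (OSCG) algorithm.

Zhang, Xu, and Wang [1] analyzed it for a two-layered complex-valued neural network (CVNN), following the real-valued analysis in [2]. They assume that $f,f',f''$ are bounded and use a particular learning rate of order $1/m$ in epoch $m$. Their Theorem 3.8 states that the gradient tends to zero, and that the weights converge if the error function has finitely many stationary points. The second assertion tacitly requires bounded weights (see Example 5.1). Its finiteness hypothesis is also hard to verify, and for some activations it fails for every choice of targets.

The first assertion is now known for epoch rates with $\sum\eta_m=\infty$ and $\sum\eta_m^3<\infty$ [3]. For the second, finiteness can be relaxed to a condition on the coordinate projections of the stationary set [4]. The strongest general results use a Kurdyka–Łojasiewicz (KL) inequality instead [3, 5–7]. They apply to analytic or definable activations, and their summability conditions for cyclic or reshuffled training cover $\eta_m=m^{-\gamma}$ with $1/2<\gamma\le1$. For slower rates, the differential equation method shows that cluster points of bounded runs are stationary [8–10], but it does not give a single limit.

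For general objectives, neither restriction can be dropped. Smooth functions can have bounded nonconvergent gradient trajectories [11]. With slow rates, even convex piecewise affine sums can have bounded nonconvergent stochastic iterates [12].

We remove both restrictions for the network of [1], apart from a very small set of target vectors. This set depends only on the activation and the inputs, and it is empty for piecewise linear activations. We also prove convergence of the outputs of multilayer networks without a KL inequality.

When $f$ is smooth and $f'$ never vanishes, convergence of bounded two-layered runs for almost all targets follows from [8] and the classical fact that almost every squared distance function is Morse [13, §6]. For general $f$, the stationary set may contain Cantor sets and open regions for every target, so that argument fails. We adapt its endpoint map to control the *outputs* at stationary points. We then pass from outputs to weights by applying a form of the perceptron cycling theorem [14, 15] at arbitrarily small scales.

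Section 2 describes the networks and the algorithm. The results are stated in Section 3 and proved in Section 4. Section 5 gives three examples, and Section 6 concludes.

## 2. Network Structure and Learning Method

Let $\{\mathbf z^q,d^q\}_{q=1}^Q\subset\mathbb C^L\times\mathbb C$ be the training set, with $\mathbf z^q=\mathbf x^q+i\mathbf y^q$. The two-layered CVNN forms $U^q=w^T\mathbf z^q$ and returns $f(\operatorname{Re}U^q)+if(\operatorname{Im}U^q)$. Identify $w\in\mathbb C^L$ with $(\operatorname{Re}w,\operatorname{Im}w)\in\mathbb R^{2L}$. Put $M=2Q$, $J_q=\{2q-1,2q\}$, and

$$a_{2q-1}=(\mathbf x^q,-\mathbf y^q),\qquad a_{2q}=(\mathbf y^q,\mathbf x^q),\qquad d_{2q-1}+id_{2q}=d^q .$$

Note that $a_{2q-1}\cdot a_{2q}=0$. We call $d=(d_1,\dots,d_M)$ the target vector. The real outputs and the error are

$$F_j(w)=f(a_j\cdot w),\qquad E(w)=\frac12\sum_{j=1}^M(F_j(w)-d_j)^2. \tag{2.1}$$

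The following hypothesis is in force throughout.

**(H1)** The function $f$ is Lipschitz on $\mathbb R$. Outside a closed countable set $\Sigma$, possibly empty, it has a locally Lipschitz derivative.

Write $\partial f$ for the Clarke subdifferential, which equals $\{f'\}$ outside $\Sigma$. We call $f$ *piecewise smooth* if it is $C^\infty$ outside $\Sigma$. We call it *saturating* if it has finite limits at $\pm\infty$ and $\max_{\sigma\in\partial f(t)}|\sigma|\to0$ as $|t|\to\infty$.

With $G_j(w)=\partial f(a_j\cdot w)\,a_j$, define

$$D_q(w)=\sum_{j\in J_q}(F_j(w)-d_j)G_j(w),\qquad D=\sum_{q=1}^QD_q,\qquad \Phi_0=\{w:0\in D(w)\}. \tag{2.2}$$

If $\Sigma=\emptyset$, then $D=\{\nabla E\}$ and $\Phi_0$ is the usual stationary set. Otherwise stationarity is understood in the sense of the backpropagation field, as in [10].

A *run* of the OSCG algorithm is any sequence, with any initial value, satisfying

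$$w^{n+1}=w^n-\gamma_ng^n,\qquad g^n\in D_{q_n}(w^n). \tag{2.3}$$

Here $\gamma_n>0$, and $q_n$ is the example presented at step $n$. Let $\Omega$ be the set of cluster points of the run, and let $t_n=\sum_{l<n}\gamma_l$. We use a standard averaging condition.

**(H2)** We have $\gamma_n\to0$, $t_n\to\infty$, and, for every $q$,

$$\lim_{n\to\infty}\ \max_{k\ge n,\ t_k\le t_n+1}\Big|\sum_{l=n}^{k-1}\gamma_l\Big(\mathbf 1_{\{q_l=q\}}-\frac1Q\Big)\Big|=0 .$$

Training is *in epochs* if the $m$th block of $Q$ steps presents every example once, in any order, with a common rate $\eta_m$. Then (H2) just says that $\eta_m\to0$ and $\sum\eta_m=\infty$. For independent uniform sampling, (H2) holds almost surely if the rates are deterministic, $\sum\gamma_n=\infty$, and $\gamma_n\log n\to0$ [8, Proposition 4.4].

The assumptions of [1] are as follows.

**(A1)** The functions $f,f',f''$ are bounded.

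**(A2)** The set $\Phi_0$ is finite.

Assumption (A1) implies (H1) with $\Sigma=\emptyset$. In place of (A2), we exclude the set of targets

$$\mathcal N=\{d\in\mathbb R^M:\ F_j(\Phi_0)\text{ has nonempty interior in }\mathbb R\text{ for some }j\}. \tag{2.4}$$

Clearly (A2) implies $d\notin\mathcal N$.

We also consider feedforward split-complex networks of any depth, with or without biases. List the real net inputs $u_l$ of all neurons on all examples in order of evaluation. Then

$$u_l=P_l(w,h_1,\dots,h_{l-1}),\qquad h_l=f(u_l),\qquad F_j=h_{l(j)}, \tag{2.5}$$

with polynomials $P_l$. Given slopes $\sigma_l\in\partial f(u_l)$, the formal chain rule gives

$$p_l=\nabla_wP_l+\sum_{k<l}\frac{\partial P_l}{\partial h_k}\,\sigma_kp_k . \tag{2.6}$$

Let $G_j(w)$ be the convex hull of all vectors $\sigma_{l(j)}p_{l(j)}$ so obtained. Define $E$, $D_q$, $\Phi_0$, and runs as before. The maps $(w,d)\mapsto D_q(w)$ are locally bounded and have closed graphs and compact convex values. The two-layered network is a special case.

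## 3. Main Results

Lemmas 3.1–3.4 concern the two-layered network. The first is a version of the perceptron cycling theorem [14, 15]; see also [16]. We prove it because we need this scale-invariant form.

**Lemma 3.1.** *There is $K\ge1$, depending only on $a_1,\dots,a_M$, with the following property. Let $\delta>0$, and let a finite or infinite sequence satisfy $\|x^0\|\le\delta$ and*

$$x^{n+1}=x^n+\sum_jc_j^na_j,\qquad c_j^n\,(a_j\cdot x^{n+1})\le\delta|c_j^n|\quad\text{for all }j,n. \tag{3.1}$$

*Then $\|x^n\|\le K\delta$ for all $n$.*

With large $\delta$, this gives boundedness, which is its traditional use.

**Lemma 3.2.** *Suppose that $\gamma_n\to0$ and that, for some $T>0$,*

$$t\sigma\,(f(t)-d_j)\ge0\qquad\text{whenever }|t|\ge T,\ \sigma\in\partial f(t),\ 1\le j\le M. \tag{3.2}$$

*Then every run is bounded.*

With small $\delta$, it gives the convergence criterion that replaces the KL inequality.

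**Lemma 3.3.** *Suppose that $\gamma_n\to0$, that $\Omega\ne\emptyset$, and that every $F_j(\Omega)$ has empty interior. Then $w^n$ converges.*

Next we measure the exceptional set. Here $\mathcal H^k$ denotes $k$-dimensional Hausdorff measure.

**Lemma 3.4.** *For all inputs, $\mathcal H^{M-1}(\mathcal N)=0$. If $f$ is affine on each component of $\mathbb R\setminus\Sigma$, then $\mathcal N=\emptyset$.*

The remaining lemmas allow any depth.

**Lemma 3.5.** *Let $f$ be piecewise smooth.*

*(i) For every $d$, the set $E(\Phi_0)$ is Lebesgue null. This remains true if $E$ and $D$ are formed from only some of the indices $j$.*

*(ii) For Lebesgue almost every $d$, any two points of $\Phi_0$ with the same error have the same outputs $F_1,\dots,F_M$.*

The next lemma follows the differential inclusion method of [8–10].

**Lemma 3.6.** *Let $f$ be piecewise smooth and let (H2) hold. Suppose that the run is bounded, or that the network is two-layered and $f$ is saturating. Then $E(w^n)$ converges and $\Omega\subset\Phi_0$. If $\Sigma=\emptyset$, then also $\nabla E(w^n)\to0$.*

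These lemmas yield the main theorem.

**Theorem 3.7.** *Consider the two-layered CVNN with arbitrary inputs. The set $\mathcal N\subset\mathbb R^{2Q}$ satisfies $\mathcal H^{2Q-1}(\mathcal N)=0$, and in particular is Lebesgue null. Let $d\notin\mathcal N$, let (H2) hold, and assume one of the following:*

*(a) (A1) holds, training is in epochs, and $\sum\eta_m^3<\infty$;*

*(b) $f$ is piecewise smooth and saturating;*

*(c) $f$ is piecewise smooth and the run is bounded.*

*Then*

$$\text{either }\ \|w^n\|\to\infty\quad\text{or}\quad w^n\to w^*\ \text{ for some }w^*\in\Phi_0. \tag{3.3}$$

*In case (a), and in cases (b) and (c) with $\Sigma=\emptyset$, we also have $\nabla E(w^n)\to0$. Under (3.2), every run is bounded, so the second alternative holds.*

For common activations, no hypothesis on the run remains.

**Corollary 3.8.** *For the two-layered CVNN under (H2), every run converges to a point of $\Phi_0$ in each of these cases:*

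*(i) $f$ is continuous and piecewise linear with finitely many pieces, such as ReLU, leaky ReLU, or hard tanh, and the training set is arbitrary;*

*(ii) $f$ is piecewise smooth and nondecreasing, $\inf f<d_j<\sup f$ for all $j$, and $d\notin\mathcal N$.*

With hidden layers, convergence persists for the outputs.

**Theorem 3.9.** *Fix a feedforward split-complex network of any depth, a piecewise smooth activation, and the inputs. For Lebesgue almost every $d$, the output vector $(F_j(w^n))_{j=1}^M$ converges along every bounded run satisfying (H2).*

**Remark 3.10.** The schedule $\eta_m=\eta_0/(1+N\eta_0m)$ of [1] falls under case (a) for all $\eta_0,N>0$. Thus Theorem 3.7 contains [1, Theorem 3.8], once the necessary alternative $\|w^n\|\to\infty$ is added to that statement.

Excluding $\mathcal N$ does not restore (A2) or the KL inequality. For instance, take $L=Q=1$ and $\mathbf z^1=1$. Let $f$ be a smooth increasing sigmoid whose derivative vanishes exactly on a Cantor set $C$. For every target, each point of $C\times C$ is stationary and is a limit of stationary points with different errors. The KL inequality of [3] fails at all these points.

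## 4. Proofs

For the two-layered network, write (2.3) as $w^{n+1}=w^n+\sum_jc_j^na_j$. Here $c_j^n=0$ for $j\notin J_{q_n}$, and

$$c_j^n=-\gamma_n\sigma_j^n\,(f(a_j\cdot w^n)-d_j),\qquad\sigma_j^n\in\partial f(a_j\cdot w^n),\qquad j\in J_{q_n}. \tag{4.1}$$

Put $\alpha=\max_j\|a_j\|$.

*Proof of Lemma 3.1.* By scaling, take $\delta=1$. Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\{a_j\}$, including $\{0\}$. Write $P_S$ and $P_S^\perp$ for the orthogonal projections onto $S$ and $S^\perp$. Choose $\beta>0$ such that $\|P_S^\perp a_j\|\ge\beta$ whenever $a_j\notin S\in\mathcal S$. Define nonnegative numbers $\rho_k$ and a function $V$ by

$$\rho_0=0,\qquad \rho_{k+1}^2=\rho_k^2+\frac{(\alpha\rho_k+2)^2}{\beta^2},\qquad V(x)=\max_{S\in\mathcal S}\big(\|P_S^\perp x\|^2+\rho_{\dim S}^2\big).$$

Then $\|x\|^2\le V(x)\le\|x\|^2+\rho_M^2$. It suffices to prove $V(x^{n+1})\le V(x^n)$ and to take $K=(1+\rho_M^2)^{1/2}$.

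Let $S$, of dimension $k$, attain the maximum at $x=x^{n+1}$. Comparison with $\{0\}$ gives $\|P_Sx\|\le\rho_k$. If $a_j\notin S$, comparison with $S+\mathbb Ra_j$ gives

$$\frac{(a_j\cdot P_S^\perp x)^2}{\|P_S^\perp a_j\|^2}\ge\rho_{k+1}^2-\rho_k^2,\qquad\text{so}\qquad|a_j\cdot P_S^\perp x|\ge\alpha\rho_k+2 .$$

Since $|a_j\cdot P_Sx|\le\alpha\rho_k$, the number $a_j\cdot x$ has the sign of $a_j\cdot P_S^\perp x$ and has modulus at least $2$. Hence (3.1) forces $c_j^n\,a_j\cdot P_S^\perp x\le0$. This inequality is trivial when $a_j\in S$.

Summing over $j$ gives $(x^{n+1}-x^n)\cdot P_S^\perp x^{n+1}\le0$. Therefore $\|P_S^\perp x^n\|\ge\|P_S^\perp x^{n+1}\|$, and so $V(x^n)\ge V(x^{n+1})$. ∎

*Proof of Lemma 3.2.* Put $u_j^n=a_j\cdot w^n$ and let $j\in J_{q_n}$. The two vectors belonging to an example are orthogonal, so $u_j^{n+1}=u_j^n+c_j^n\|a_j\|^2$. Since $f$ is Lipschitz and $\gamma_n\to0$, there is $n_0$ such that $|c_j^n|\|a_j\|^2\le1+|u_j^n|$ for $n\ge n_0$.

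If $|u_j^n|<T$, this gives $|u_j^{n+1}|\le2T+1$. Otherwise $c_j^nu_j^n\le0$ by (3.2), and

$$c_j^nu_j^{n+1}=|c_j^n|\big(|c_j^n|\|a_j\|^2-|u_j^n|\big)\le|c_j^n| .$$

Apply Lemma 3.1 from step $n_0$ with $\delta=\max\{2T+1,\|w^{n_0}\|\}$. ∎

*Proof of Lemma 3.3.* Fix $\bar w\in\Omega$, and put $\bar u_j=a_j\cdot\bar w$ and $x^n=w^n-\bar w$. For $s=\pm1$, call the pair $(j,s)$ *flat* if $t\mapsto f(\bar u_j+st)$ is constant on some interval $(0,\varepsilon)$. Choose one $\varepsilon>0$ that works for all flat pairs. Let $B$ be the closed ball about $\bar w$ of radius $r=\varepsilon/(1+\alpha)$, and fix $0<\delta\le r/K$.

If $(j,s)$ is not flat, the image of $(0,\delta)$ under $t\mapsto f(\bar u_j+st)$ is a nondegenerate interval. We can therefore choose $b_{j,s}\in(0,\delta)$ with $f(\bar u_j+sb_{j,s})\notin F_j(\Omega)$. No cluster point then lies on the hyperplane $s\,a_j\cdot(w-\bar w)=b_{j,s}$.

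The ball $B$ is compact, and steps starting in $B$ have length $O(\gamma_n)$. Hence there are $\theta\in(0,\delta)$ and $n_0$ such that, whenever $n\ge n_0$ and $w^n\in B$,

$$|s\,a_j\cdot x^n-b_{j,s}|>\theta\ \text{ for all nonflat }(j,s),\qquad |a_j\cdot(x^{n+1}-x^n)|<\theta\ \text{ for all }j. \tag{4.2}$$

Since $\bar w\in\Omega$, there is $n_1\ge n_0$ with $\|x^{n_1}\|\le\delta$ and $s\,a_j\cdot x^{n_1}<b_{j,s}$ for all nonflat pairs.

Suppose that $w^{n_1},\dots,w^k\in B$. By (4.2), none of the chosen hyperplanes is crossed, so

$$s\,a_j\cdot x^n<b_{j,s}<\delta\qquad\text{for all nonflat }(j,s)\text{ and }n_1\le n\le k+1. \tag{4.3}$$

We verify (3.1) for $n_1\le n\le k$. Suppose $c_j^n\neq0$, and let $s$ be its sign.

- If $(j,s)$ is not flat, then $s\,a_j\cdot x^{n+1}<\delta$ by (4.3).
- If $(j,s)$ is flat, then $s\,a_j\cdot x^n\le0$. Otherwise $0<s\,a_j\cdot x^n<\varepsilon$, so $f$ would be constant near $a_j\cdot w^n$ and (4.1) would give $c_j^n=0$. Thus $s\,a_j\cdot x^{n+1}<\theta<\delta$ by (4.2).

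Lemma 3.1 now gives $\|x^{k+1}\|\le K\delta\le r$, so $w^{k+1}\in B$. By induction, $\|x^n\|\le K\delta$ for all $n\ge n_1$. As $\delta$ can be arbitrarily small, $w^n\to\bar w$. ∎

*Proof of Lemma 3.4.* For $w\in\Phi_0$, put

$$u_j=a_j\cdot w,\qquad I=\{j:u_j\in\Sigma\},\qquad S=\{j\notin I:f'(u_j)\ne0\}.$$

Call $(I,(u_j)_{j\in I},S)$ the *type* of $w$. The possible types form a countable family that does not depend on $d$. For $j\notin S$, the value $F_j(w)$ lies in $f(\Sigma)\cup f(\{t\notin\Sigma:f'(t)=0\})$. This set is null by the one-dimensional Sard theorem. It remains to treat $j\in S$ for a fixed type.

Let $W=\{w':a_j\cdot w'=u_j\text{ for }j\in I\}$. Let $A\subset\mathbb R^S$ be its image under $w'\mapsto(a_j\cdot w')_{j\in S}$, and let $Y$ be the linear space parallel to $A$.

Stationarity means that $\sum_j(f(u_j)-d_j)\sigma_ja_j=0$ for some $\sigma_j\in\partial f(u_j)$. Taking inner products with the vectors parallel to $W$ shows that

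$$\nu:=\big((f(u_j)-d_j)f'(u_j)\big)_{j\in S}\in Y^\perp .$$

Hence $d=\Psi(u,\nu,e)$, where $u=(u_j)_{j\in S}$, $e=(d_j)_{j\notin S}$, and

$$\Psi_j(u,\nu,e)=f(u_j)-\frac{\nu_j}{f'(u_j)}\quad(j\in S),\qquad\Psi_j(u,\nu,e)=e_j\quad(j\notin S). \tag{4.4}$$

The map $\Psi$ depends only on the type. Its domain is $A^\circ\times Y^\perp\times\mathbb R^{M-|S|}$, where $A^\circ$ consists of the $u\in A$ with $u_j\notin\Sigma$ and $f'(u_j)\ne0$ for all $j\in S$. This domain is open in an affine space of dimension $M$, and $\Psi$ is locally Lipschitz on it.

By Rademacher's theorem on $A$, the functions $u\mapsto1/f'(u_j)$ are differentiable at almost every $u\in A^\circ$. For such $u$, the map $\Psi$ is differentiable at every $(u,\nu,e)$, and its Jacobian determinant is a polynomial in $\nu$. At $\nu=0$, the nontrivial block of the derivative is

$$Y\times Y^\perp\ni(\xi,\zeta)\longmapsto\Lambda\xi-\Lambda^{-1}\zeta,\qquad\Lambda=\operatorname{diag}(f'(u_j))_{j\in S}. \tag{4.5}$$

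The two terms are orthogonal, so this map is injective and the polynomial is nonzero. By Fubini's theorem, the set $Z$ where $\Psi$ lacks an invertible derivative satisfies $\mathcal H^M(Z)=0$.

Eilenberg's inequality [17, 2.10.25] states that a Lipschitz map $\Psi$ from a Euclidean set $X$ into $\mathbb R^M$ satisfies

$$\int^*\mathcal H^1\big(X\cap\Psi^{-1}(y)\big)\,\mathrm d\mathcal H^{M-1}(y)\le C_M(\operatorname{Lip}\Psi)^{M-1}\mathcal H^M(X).$$

Apply it to countably many pieces of $Z$ on which $\Psi$ is Lipschitz. We get $\mathcal H^1(Z\cap\Psi^{-1}(d))=0$ for $\mathcal H^{M-1}$-almost every $d$.

Points of a fibre outside $Z$ are isolated in that fibre, so there are only countably many of them. For the same $d$, the whole fibre is therefore $\mathcal H^1$-null. So is its image under the Lipschitz map $(u,\nu,e)\mapsto f(u_j)$. Taking the union over all types, every $F_j(\Phi_0)$ is null for $\mathcal H^{M-1}$-almost every $d$.

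If $f$ is affine on the components of $\mathbb R\setminus\Sigma$, then $\Lambda$ is locally constant, and (4.5) is the derivative for every $\nu$. Then $Z=\emptyset$, and the conclusion holds for every $d$. ∎

*Proof of Lemma 3.5.* The *pattern* $\pi$ of a weight vector records the following for each $l$. If $u_l\in\Sigma$, then $\pi_l=u_l$. Otherwise $\pi_l$ is the component of $\mathbb R\setminus\Sigma$ containing $u_l$. Let $I$ be the set of indices of the first kind. There are countably many patterns.

Given $\pi$, define $\tilde u_l,\tilde h_l,\tilde F_j$ by (2.5), except that $\tilde h_l$ is the constant $f(\pi_l)$ for $l\in I$. These functions are $C^\infty$ on the open set where $\tilde u_l\in\pi_l$ for all $l\notin I$. At points of pattern $\pi$, they agree with $u_l,h_l,F_j$.

At such a point $w$, let $X=\operatorname{span}\{\nabla\tilde u_l(w):l\in I\}$. For every choice of slopes, induction in (2.6) gives

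$$p_l\in\nabla\tilde u_l+X,\qquad\sigma_lp_l\in\nabla\tilde h_l+X .$$

Indeed, the first relation follows from the second at smaller indices. The second follows from the first because $\sigma_l=f'(u_l)$ for $l\notin I$, while $\nabla\tilde u_l\in X$ and $\nabla\tilde h_l=0$ for $l\in I$.

Thus $G_j(w)\subset\nabla\tilde F_j(w)+X$. If $w\in\Phi_0$, there is consequently a $\lambda\in\mathbb R^I$ such that $(w,\lambda)$ is a critical point of the $C^\infty$ function

$$\mathcal L_\pi(w,\lambda)=\frac12\sum_j(\tilde F_j(w)-d_j)^2+\sum_{l\in I}\lambda_l(\tilde u_l(w)-\pi_l).$$

Its value there is $E(w)$. Sard's theorem proves (i), whichever indices $j$ are included in the sum.

For (ii), fix $j$. Let $\mathcal B_j$ be the set of $d$ for which some $w,w'\in\Phi_0$ satisfy $E(w)=E(w')$ and $F_j(w)\ne F_j(w')$. Imposing $\|d\|,\|w\|,\|w'\|\le k$ and $|F_j(w)-F_j(w')|\ge1/k$ exhibits $\mathcal B_j$ as a countable union of compact sets. Hence it is measurable.

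Fix all targets except $s=d_j$. We can write $\mathcal L_\pi=A_\pi-sB_\pi+s^2/2$, where $B_\pi=\tilde F_j$ and $A_\pi$ does not depend on $s$. If $d\in\mathcal B_j$, there are critical points $y$ of some $\mathcal L_\pi$ and $y'$ of some $\mathcal L_{\pi'}$ with equal values and with $B_\pi(y)\ne B_{\pi'}(y')$. Consider

$$R(y,y')=\frac{A_\pi(y)-A_{\pi'}(y')}{B_\pi(y)-B_{\pi'}(y')} .$$

This function does not depend on $s$, and it is $C^\infty$ where its denominator is nonzero. At our pair of points,

$$R=s,\qquad\nabla R=\frac{\big(\nabla\mathcal L_\pi(y),\,-\nabla\mathcal L_{\pi'}(y')\big)}{B_\pi(y)-B_{\pi'}(y')}=0 .$$

So $s$ is a critical value of one of countably many smooth functions. By Sard's theorem, each line parallel to the $j$th axis meets $\mathcal B_j$ in a null set. By Fubini's theorem, $\mathcal B_j$ is null. ∎

*Proof of Lemma 3.6.* In both cases $g^n$ is bounded. The piecewise linear path with $w(t_n)=w^n$ is therefore Lipschitz, and so is $e(t)=E(w(t))$. Take any sequence $s_k\to\infty$. We pass to subsequences as needed.

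*Step 1: limits of bounded runs.* By the Arzelà–Ascoli theorem, $w(s_k+\cdot)\to v$ uniformly on $[-1,1]$. For $s_k+t\in[t_n,t_{n+1})$, put

$$\chi_q^k(t)=\mathbf 1_{\{q_n=q\}},\qquad \psi_q^k(t)=\chi_q^k(t)g^n .$$

By (H2), $\chi_q^k\to1/Q$ weakly in $L^2[-1,1]$. We may assume that $\psi_q^k\to\psi_q$ weakly. Then $\dot v=-\sum_q\psi_q$.

For a fixed vector $y$, the function $H(w)=\max_{g\in D_q(w)}g\cdot y$ is locally bounded and upper semicontinuous. Hence $\psi_q^k\cdot y\le\chi_q^kH(v)+\epsilon_k$, where the functions $\epsilon_k$ are uniformly bounded and tend to zero pointwise. In the limit, $Q\psi_q\cdot y\le H(v)$ almost everywhere. Using a countable dense set of $y$ and convexity, we obtain $Q\psi_q\in D_q(v)$. Thus $-Q\dot v\in D(v)$ almost everywhere.

*Step 2: descent.* Along $v$, all $u_l$ and $h_l$ are Lipschitz. A Lipschitz function has derivative zero almost everywhere on each level set, and $\Sigma$ is countable. So $\dot u_l=\dot h_l=0$ at almost every time with $u_l\in\Sigma$. Consequently, at almost every time, $\dot h_l=\sigma\dot u_l$ for all $\sigma\in\partial f(u_l)$.

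Induction in (2.6) gives $\dot u_l=p_l\cdot\dot v$. Hence $\frac{d}{dt}E(v)=g\cdot\dot v$ for every $g\in D(v)$, and

$$\frac{d}{dt}E(v)=-Q\|\dot v\|^2\le-\frac1Q\operatorname{dist}(0,D(v))^2\quad\text{almost everywhere}.$$

If $v(0)\notin\Phi_0$, the distance on the right is bounded away from zero near $t=0$. So $\bar e=\lim_k e(s_k+\cdot)$ is strictly decreasing near $0$ unless $v(0)$ is stationary.

*Step 3: the saturating case.* Arrange that each $a_j\cdot w(s_k)$ has a limit in $[-\infty,\infty]$. Let $S$ be the set of indices with finite limits, and let $P$ be the orthogonal projection onto $\operatorname{span}\{a_j:j\in S\}$. Then $Pw(s_k)$ is bounded.

Uniformly on the time window, the indices outside $S$ contribute $o(1)$ to $g^n$ and $\kappa+o(1)$ to $E$. The constant $\kappa$ is a sum of terms $\frac12(f(\pm\infty)-d_j)^2$, so it has finitely many possible values. The remaining terms depend only on $Pw$, and their contributions to $g^n$ lie in the range of $P$.

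Steps 1 and 2 therefore apply to $v=\lim_k Pw(s_k+\cdot)$ and the partial error $E_S=\frac12\sum_{j\in S}(F_j-d_j)^2$, with $\bar e=E_S(v)+\kappa$.

*Step 4: convergence.* By Lemma 3.5(i), in both cases there is a null set $C\subset\mathbb R$, independent of $(s_k)$, such that $\bar e$ is strictly decreasing near $0$ whenever $\bar e(0)\notin C$.

Suppose that $e$ does not converge. Choose $\liminf e<c'<c<\limsup e$ with $c\notin C$. There are $r_k<s_k$, tending to infinity, with $e(r_k)=c'$, $e(s_k)=c$, and $e\le c$ on $[r_k,s_k]$. As $e$ is Lipschitz, the lengths $s_k-r_k$ are bounded away from zero. Then $\bar e\le c=\bar e(0)$ just to the left of $0$, which is a contradiction.

So $e$ converges, every $\bar e$ is constant, and every $v(0)$ is stationary for the corresponding error function. Apply this with $s_k=t_{n_k}$. If $w^{n_k}$ converges, then $S$ contains all indices in Step 3, and we obtain $\Omega\subset\Phi_0$. If $\Sigma=\emptyset$, every subsequence of $\nabla E(w^n)$ has a further subsequence converging to $\nabla E(v(0))=0$ or to $\nabla E_S(v(0))=0$. ∎

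*Proof of Theorem 3.7.* The size of $\mathcal N$ is given by Lemma 3.4.

In case (a) we use [3, Proposition 3.3]. It concerns finite sums whose components are bounded below and have Lipschitz gradients. It states that, for arbitrary epoch orders and sufficiently small rates with $\sum\eta_m=\infty$ and $\sum\eta_m^3<\infty$, the gradients at the ends of the epochs tend to zero. By (A1), it applies from some epoch onward. The weights move by $O(\eta_m)$ within an epoch, so $\nabla E(w^n)\to0$ and $\Omega\subset\Phi_0$.

In cases (b) and (c), Lemma 3.6 gives $\Omega\subset\Phi_0$ and the assertion about the gradient.

If $\Omega=\emptyset$, then $\|w^n\|\to\infty$. Otherwise, since $d\notin\mathcal N$, each $F_j(\Omega)\subset F_j(\Phi_0)$ has empty interior, and Lemma 3.3 gives convergence. The last assertion is Lemma 3.2. ∎

*Proof of Corollary 3.8.* In case (i), $\mathcal N=\emptyset$ by Lemma 3.4. On each unbounded piece, $f(t)=\sigma t+b$, and $t\sigma(\sigma t+b-d_j)\ge0$ for large $|t|$. In case (ii), all slopes are nonnegative, and $f(t)-d_j$ has the sign of $t$ for large $|t|$. So (3.2) holds in both cases, and Theorem 3.7(c) applies. ∎

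*Proof of Theorem 3.9.* Take $d$ as in Lemma 3.5(ii). By Lemma 3.6, all cluster points of a bounded run are stationary and have the same error. They therefore have the same outputs. The bounded sequence of output vectors thus has exactly one cluster point. ∎

## 5. Examples

**Example 5.1 (the first alternative in (3.3) occurs).** The XOR experiment in [1] uses $f=\tanh$, a bias input, which we take to be $1$, and the pairs

$$(z,d)=(-1-i,\,1),\quad(-1+i,\,0),\quad(1-i,\,1+i),\quad(1+i,\,i).$$

Each pair satisfies $iz+1+i=2d$. The weight vector $v=(i,1+i)$ therefore has $a_j\cdot v=2d_j$ for all $j$, and

$$\nabla E(w)\cdot v=2\sum_{j:\,d_j=1}\frac{\tanh(a_j\cdot w)-1}{\cosh^2(a_j\cdot w)}<0\qquad\text{for all }w.$$

So $\Phi_0$ is empty, and (A1) and (A2) both hold. By Theorem 3.7, $\|w^n\|\to\infty$ for every run satisfying (H2). The second assertion of [1, Theorem 3.8] thus fails without boundedness.

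In the next two examples, $Q=3$, $\omega=e^{2\pi i/3}$, the order is cyclic, and $\eta_m=(m+m_0)^{-1/2}$ with $m_0$ large. Let $g_q$ be the gradient of the error on example $q$, written as a complex vector, and let $g_q'$ be its real derivative. On compact sets, one epoch maps $w$ to

$$w^+=w-\eta\nabla E(w)+\eta^2\sum_{p<q}g_q'(w)[g_p(w)]+O(\eta^3). \tag{5.1}$$

We also use an elementary induction, valid because $\eta_{m+1}\ge\eta_m(1-\eta_m^2)$. For fixed $c,C>0$ and large $m_0$,

$$r_0=0,\quad r_{m+1}\le(1-c\eta_m)r_m+C\eta_m^2\quad\Longrightarrow\quad r_m\le2C\eta_m/c. \tag{5.2}$$

**Example 5.2 (some targets must be excluded).** Let $f$ be smooth, equal to $t^2$ on $[-2,2]$, and zero for $|t|\ge3$. Take $L=1$, $z^q=\omega^q$, and $d^q=\frac34(1+i)$. Put $\rho=|w|^2-1$. For $|w|<2$, the error on example $q$ is $\frac38\rho^2+\frac3{16}+\frac18\operatorname{Re}(\omega^qw^4)$. Hence

$$g_q=\tfrac32\rho w+\tfrac12\bar\omega^q\bar w^3,\qquad\nabla E=\tfrac92\rho w .$$

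On the unit circle, $g_q'[g_p]/w$ is a real number plus $\frac34\omega^{p-q}$. Also $\sum_{p<q}\omega^{p-q}=-(3+i\sqrt3)/2$. Near that circle, (5.1) therefore gives

$$\rho^+=\rho-9\eta\rho(1+\rho)+O(\eta^2),\qquad\arg\frac{w^+}{w}=-\eta^2\Big(\frac{3\sqrt3}{8}+O(|\rho|+\eta)\Big).$$

Start on the unit circle. By (5.2), $\rho=O(\eta_m)$ throughout. Since $\sum\eta_m^2=\infty$, the weights go round the circle infinitely often. This run satisfies all of (a), (b), and (c), yet (3.3) fails.

**Example 5.3 (Theorem 3.9 does not extend to the weights).** We compute the drift along a manifold of minimizers, in the spirit of [18]. Take $f(t)=t$, one hidden neuron, and no biases. The weights are $w=(v,b)\in\mathbb C^2\times\mathbb C$, and the output is $b\,v^T\mathbf z$. Let $\mathbf z^q=(\omega^q,\bar\omega^q)$, and let the targets be close to $d^q=\omega^q-1$.

The linear least squares solution $x(d)$ is close to $(1,0)$. The minimizers form the surface $\mathcal M=\{bv=x(d)\}$, parametrized by $b\ne0$. The Hessian of $E$ is positive definite on its normal spaces. Start on $\mathcal M$ with $|b|=3/4$. By (5.1) and (5.2), the distance to $\mathcal M$ is $O(\eta_m)$ as long as the nearest point of $\mathcal M$ has $1/2\le|b|\le1$.

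The tangential part of $\nabla E$ is quadratic in this distance. In one epoch, the nearest point therefore moves by $\eta^2$ times the tangential part of $\sum_{p<q}g_q'[g_p]$, up to $O(\eta^3)$.

Put $\Gamma(v,b)=(v,-b)$. The tangent space at $w\in\mathcal M$ is $\mathbb C\,\Gamma w$, and

$$g_q=(b\,v^T\mathbf z^q-d^q)\,\big(\overline{b\mathbf z^q},\ \overline{v^T\mathbf z^q}\big).$$

Let $\langle\cdot,\cdot\rangle$ be the Hermitian product, conjugate-linear in its first argument. Then $\langle\Gamma w,g_q\rangle=0$ identically. Differentiating gives $\langle\Gamma w,g_q'[g_p]\rangle=-\langle\Gamma g_p,g_q\rangle$. Thus the coordinate $b$ of the nearest point satisfies

$$\frac{b^+}{b}=1+\eta^2\kappa(b)+O(\eta^3),\qquad\kappa=\frac1{\|w\|^2}\sum_{p<q}\langle\Gamma g_p,g_q\rangle .$$

At $d^q=\omega^q-1$, points of $\mathcal M$ have $v=(1/b,0)$ and all residuals equal $1$. This gives

$$\kappa(b)=\frac{3+i\sqrt3-6|b|^4}{2(1+|b|^4)} .$$

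The real part is positive at $|b|=1/2$ and negative at $|b|=1$. The imaginary part is positive on the closed annulus between these circles. These strict inequalities persist for nearby targets. For large $m_0$, the coordinate $b$ therefore stays in the annulus and winds round it infinitely often. So the weights are bounded and nonconvergent for an open set of targets.

## 6. Conclusion

For the two-layered CVNN, the finiteness assumption in [1] can be deleted for all targets outside an $\mathcal H^{2Q-1}$-null set, with no analyticity or KL condition in its place. For piecewise smooth activations, bounded training in epochs then converges under every vanishing, nonsummable schedule. For piecewise linear activations with finitely many pieces, no assumption on the data or on boundedness is needed. With hidden layers, the outputs of bounded runs converge for almost all targets, although the weights need not.

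We give no convergence rates. We also leave open whether the condition $\sum\eta_m^3<\infty$ can be removed for activations that satisfy only (A1).

## References

[1] H. Zhang, D. Xu, and Z. Wang, "Convergence of an online split-complex gradient algorithm for complex-valued neural networks," *Discrete Dynamics in Nature and Society*, vol. 2010, Article ID 829692, 2010.

[2] W. Wu, G. Feng, Z. Li, and Y. Xu, "Deterministic convergence of an online gradient method for BP neural networks," *IEEE Transactions on Neural Networks*, vol. 16, pp. 533–540, 2005.

[3] X. Li, A. Milzarek, and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," *SIAM Journal on Optimization*, vol. 33, 2023. Numbering follows arXiv:2110.04926.

[4] W. Wu, J. Wang, M. Cheng, and Z. Li, "Convergence analysis of online gradient method for BP neural networks," *Neural Networks*, vol. 24, pp. 91–98, 2011.

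[5] J. Qiu, B. Ma, and A. Milzarek, "Random reshuffling with momentum: complexity bounds and last-iterate convergence," arXiv:2404.18452, 2026 version.

[6] B. S. Mordukhovich and P. Pérez-Aros, "Inexact proximal random reshuffling in nonconvex optimization," arXiv:2611.15916, 2026.

[7] S. Dereich and S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385, 2021.

[8] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics, vol. 1709, pp. 1–68, Springer, 1999.

[9] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.

[10] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Mathematical Programming*, vol. 188, pp. 19–51, 2021.

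[11] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, pp. 531–547, 2005.

[12] W. Kong, "A mini-batch counterexample to last-iterate convergence in definable optimization," arXiv:2608.19074, 2026.

[13] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[14] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proceedings of the American Mathematical Society*, vol. 26, pp. 229–235, 1970.

[15] E. Amaldi and R. Hauser, "Boundedness theorems for the relaxation method," *Mathematics of Operations Research*, vol. 30, pp. 939–955, 2005.

[16] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553, 2025.

[17] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[18] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *International Conference on Learning Representations*, 2022.
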